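# SpinSum: fast structured matrices with the Gaussian phase transition for every convex cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex recovery from Gaussian measurements switches from failure to success when the number of measurements passes the statistical dimension of the descent cone. We show that a matrix with near-linear multiplication time can have its transition at the same place, with leading constant one, for every convex cone and every aspect ratio. The construction sums polylogarithmically many products of Hadamard and diagonal matrices. The result follows from a general principle: these sums reproduce the Gaussian values of nested min–max problems with exponentially many strategies, with no convexity, separability or delocalization assumption. We also prove that no ensemble generated from $O(n)$ random bits has the Gaussian transition for every cone. This excludes the subsampled randomized Hadamard transform and subsampled $HD_3HD_2HD_1$.

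## 1 Introduction

Consider an estimator that observes $Sx_0$, where $S\in\mathbb R^{m\times n}$, and minimizes a convex regularizer over all vectors consistent with the observation. For Gaussian $S$, its sample complexity is known to first order: it is the statistical dimension of the regularizer's descent cone at $x_0$ [2]. This one formula covers sparse vectors, low-rank matrices, total variation and all other convex models.

A Gaussian matrix costs $\Theta(mn)$ to store and apply, so large problems call for fast transforms. Donoho and Tanner [3] saw the Gaussian transition in $\ell_1$ experiments with such transforms, and asked which ensembles share it. Oymak and Tropp [4] proved universality over general sets for matrices with independent entries, and left structured maps open. We settle the following form of the problem.

> Is there a random matrix with near-linear multiplication time whose phase transition is at the Gaussian location for every convex cone? Do the standard randomized Hadamard transforms have this property?

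The first answer is yes (Theorem 1), and the second is no (Theorem 2). When $m$ is proportional to $n$, our matrices also reproduce the Gaussian values of nonconvex risk minimization problems, min–max problems and free energies (Theorems 3 and 4).

The method comes from the TripleSpin paper of Choromanski et al. [1]. There, every output of a structured matrix is written as the projection of one random vector $r$ onto a direction determined by the other random blocks. Those blocks make the directions balanced and almost orthogonal. Conditionally on them, the outputs therefore have almost the Gaussian covariance. The argument in [1] handles a number of outputs that is a small power of $n$, whereas a phase transition depends on exponentially many.

We show that, after clipping, the directions have the right inner products for *all* inputs at once. An entrywise covariance bound then suffices, because we compare values of optimization problems rather than joint laws.

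Our results are theoretical. The logarithmic exponents are large and we have not optimized them. We do not characterize the entire universality class.

## 2 Related work

The Gaussian theory rests on Gordon's inequalities [6], the kinematic formula [2] and the convex Gaussian min–max theorem [7]. It has been extended to independent entries [4, 8] and, for risk minimization, to independent rows [9]. These extensions do not provide fast multiplication.

For structured matrices, sharp results concern particular estimators. Monajemi et al. [10] observed the $\ell_1$ transition for deterministic frames. Dudeja, Sen and Lu [11] proved universality for least squares with a separable, strongly convex penalty and an i.i.d. signal. The recent papers [12, 13] study exact recovery by basis pursuit. Theorem 2 shows that results for deterministic or row-sampled transforms cannot extend to all cones.

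Fast embeddings of finite sets attain the Gaussian dimension up to constant factors [14, 15]. For general sets, the closest result is by Oymak, Recht and Soltanolkotabi [5]. It loses a polylogarithmic factor in the number of rows, and we use it for preprocessing. Bounds that lose even a constant factor do not locate a transition. Kapralov, Potluru and Woodruff [16] imitate a Gaussian matrix in total variation on a fixed low-dimensional subspace.

Several of our tools have earlier sources. A Gaussian diagonal between two Hadamard matrices appears in Fastfood [17]. Lemma 2 is a multivariate $L^2$ variant of the uniform approximation theorem of Cherapanamjeri and Nelson [18], and follows their idea of exposing coordinates in order of magnitude. Lemma 3 iterates Chatterjee's soft-maximum interpolation [19]; see [20] for the min–max case. The separate treatment of small and large terms is in the spirit of Kahn and Szemerédi [21].

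## 3 The SpinSum-family

Throughout, $n\ge4$ is a power of two; other dimensions are padded with zeros. We write $\lambda=\log n$, $\mathbb B$ for the Euclidean unit ball, and $H$ for the symmetric orthogonal Walsh–Hadamard matrix. The matrix $G$ and the vectors $g,g'$ have i.i.d. $\mathcal N(0,1)$ entries. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. The letter $C$ denotes universal constants that may change from line to line.

**Definition 1 (SpinSum-matrix).** Let $L$ be an integer with $\lambda^5\le L\le n$. Let $D_l,R_l,E_l$, for $l\le L$, be independent diagonal matrices with i.i.d. $\mathcal N(0,1)$ diagonals. The *SpinSum-matrix* $A$ and its *accuracy* $\eta$ are
$$A=\sqrt{\frac nL}\sum_{l=1}^L E_lHR_lHD_l,\qquad \eta=\Big(\frac{\lambda^5}{L}\Big)^{1/4}.$$

The matrices $A$ and $A^\top$ have the same law. Each can be applied in time $O(Ln\log n)=O(\eta^{-4}n\log^6n)$.

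Put $N=nL$. For $\alpha=(l,i)$, define
$$a_\alpha(x)=\sqrt n\,(HD_lx)_i,\qquad b_\alpha(y)=\sqrt n\,(HE_ly)_i,\qquad r_\alpha=(R_l)_{ii}.$$
Then
$$\langle y,Ax\rangle=N^{-1/2}\sum_\alpha r_\alpha\,a_\alpha(x)\,b_\alpha(y).\tag{1}$$

Let $K=4\sqrt\lambda$, let $\phi$ clip a real number to $[-K,K]$, and let $\psi(t)=(|t|-K/2)_+$. The *clipped direction* of the pair $(x,y)$ is
$$v(x,y)=N^{-1/2}\big(\phi(a_\alpha(x))\,\phi(b_\alpha(y))\big)_\alpha\in\mathbb R^N .$$
We need two properties of the outer blocks.

> **Condition 1 (balancedness).** For all $x,y\in\mathbb B$,
> $$\sum_\alpha\big[\psi(a_\alpha(x))^2+\psi(b_\alpha(y))^2\big]\le Cn\lambda^2.$$
>
> **Condition 2 (Gaussian inner products).** For all $x,x',y,y'\in\mathbb B$,
> $$\big|\langle v(x,y),v(x',y')\rangle-\langle x,x'\rangle\langle y,y'\rangle\big|\le C\eta^2/\lambda.$$

**Lemma 1.** *Both conditions hold with probability at least $1-4n^{-4}$ over $(D_l,E_l)_{l\le L}$.*

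**Remark 1.** Clipping is needed. If $x$ and $y$ are aligned with the first rows of $HD_1$ and $HE_1$, the unclipped direction has squared length of order at least $n/L$. Clipping occurs only in the analysis; $A$ itself is linear.

### 3.1 Matrices with any number of rows

Fix $0<\epsilon\le1/2$ and $\epsilon^{-2}\lambda\le m\le n$. For smaller $m$, a dense Gaussian matrix already costs only $O(\epsilon^{-2}n\log n)$. Let $C_1$ be a sufficiently large universal constant. Let $n'$ be the smaller of $n$ and the least power of two above $C_1\epsilon^{-2}\lambda^6m$.

**First stage.** If $n'=n$, put $\Phi=I$. Otherwise put
$$\Phi=\Psi O,\qquad \Psi=\sqrt{n/n'}\,PHD.$$
Here $P$ samples $n'$ coordinates independently and uniformly, and $D$ is a diagonal matrix of random signs. The matrix $O$ is block diagonal with independent Haar orthogonal $s\times s$ blocks, where $s$ is the least power of two with $s\ge\epsilon^{-2}\lambda$.

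**Second stage.** Put $L=\lceil\epsilon^{-4}(n'/m)^2\log^5n'\rceil$. If $L\le n'$, let $M$ be an $n'\times n'$ SpinSum-matrix with $L$ terms. Its accuracy is at most $\epsilon\sqrt{m/n'}$. If $L>n'$, let $M$ be a dense Gaussian matrix of that size.

All choices are independent. Define $S_{m,n,\epsilon}$ as the first $m$ rows of $M\Phi$. Storing it, or applying it or its transpose, costs $O(ns+n\lambda+n'L\lambda)$, which is
$$O\big(\epsilon^{-2}n\log n+\epsilon^{-10}m\log^{24}n\big).$$
When $m=\Theta(n)$, the cost is $O(\epsilon^{-4}n\log^6n)$.

## 4 Convex recovery with SpinSum-matrices

Let $f$ be convex. The vector $x_0$ is the unique minimizer of $f$ on $\{x:Sx=Sx_0\}$ exactly when $\mathcal C\cap\ker S=\{0\}$, where
$$\mathcal C=\{u: f(x_0+tu)\le f(x_0)\text{ for some }t>0\}.$$
The *statistical dimension* $\delta(\mathcal C)$ of a convex cone is the expected squared length of the projection of $g$ onto its closure. For Gaussian matrices, the transition occurs at $m\approx\delta(\mathcal C)$ [2].

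**Theorem 1 (fast kinematic formula).** *There are universal constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\epsilon^{-2}\log n\le m\le n$ and $S=S_{m,n,\epsilon}$. For every fixed convex cone $\mathcal C\subseteq\mathbb R^n$:*

- *if $\delta(\mathcal C)\le(1-C\epsilon)m$, then $\mathbb P[\mathcal C\cap\ker S=\{0\}]\ge1-C/m$;*
- *if $\delta(\mathcal C)\ge(1+C\epsilon)m$, then $\mathbb P[\mathcal C\cap\ker S=\{0\}]\le C/m$.*

Taking $\epsilon=1/\log n$ places the transition at $(1+o(1))\delta(\mathcal C)$, in time $n\,\mathrm{polylog}\,n$. The signal need not be random, and the regularizer need not be related to any particular basis.

The usual fast transforms have too little randomness for such a theorem.

**Theorem 2 (linearly many random bits do not suffice).** *Let $B>0$, $\kappa=e^{-4B-4}/24$ and $1/\kappa\le m\le n/2$. Let $S$ be any random $m\times n$ matrix whose kernel takes at most $e^{Bn}$ values. Then there is a deterministic polyhedral cone $\mathcal C$ with*
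$$\delta(\mathcal C)\le(1-\kappa)m\qquad\text{and}\qquad\mathbb P[\mathcal C\cap\ker S=\{0\}]\le\frac{2}{\kappa^2m}.$$

Theorem 2 applies to any selection of rows from $HD_k\cdots HD_1$ with sign diagonals, with $B=(k+1)\log2$. For every fixed $k$, these ensembles miss the Gaussian threshold by a constant factor on some cone.

## 5 Theoretical results

We now state the principle behind Theorem 1. For a vector $u$ indexed by a finite set $I$ and for $\beta\ne0$, put
$$Q_\beta u=\beta^{-1}\log\Big(|I|^{-1}\sum_{i\in I}e^{\beta u_i}\Big),\qquad Q_\infty=\max,\qquad Q_{-\infty}=\min .$$

**Definition 2 (program).** A *program of depth $k$* consists of:

- a finite set $Z=Z_1\times\dots\times Z_k$;
- parameters $\beta_1,\dots,\beta_k\in[-\infty,\infty]\setminus\{0\}$;
- for each $z\in Z$, a real number $c_z$ and an $n\times n$ matrix $W_z$ of nuclear norm at most one.

Its value at a matrix $M$ is
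$$\mathrm{Val}(M)=Q_{\beta_1}\cdots Q_{\beta_k}\big(\langle W_z,M\rangle+c_z\big),$$
where $Q_{\beta_i}$ acts on the index $z_i$.

The basic example is $\min_x\max_y\{\langle y,Mx\rangle+c(x,y)\}$ over finite subsets of $\mathbb B$. Finite values of $\beta$ give free energies.

**Theorem 3 (structured programs).** *Let $A$ be a SpinSum-matrix of accuracy $\eta$. For every fixed program of depth $k$, with probability at least $1-n^{-2}$,*
$$|\mathrm{Val}(A)-\mathbb E\,\mathrm{Val}(G)|\le C\eta\Big(\sqrt n+\sqrt{\frac{k\log|Z|}{\log n}}\Big).$$

The natural scale of these values is $\sqrt n$. For bounded depth and $|Z|\le n^{O(n)}$, the error is $O(\eta\sqrt n)$. This allows polynomially fine nets, which yields the following consequence.

**Theorem 4 (risk minimization).** *Let $\mathcal X$ be a nonempty subset of the Frobenius unit ball of $\mathbb R^{n\times q}$. Let $\ell:\mathcal X\times\mathbb R^{n\times q}\to\mathbb R$ be $1$-Lipschitz in its second argument for the Frobenius norm, with $\inf_X\ell(X,0)>-\infty$. Put*
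$$\mathrm{Opt}(M)=\inf_{X\in\mathcal X}\ell\big(X,MX/\sqrt n\big).$$
*Then $|\mathrm{Opt}(A)-\mathbb E\,\mathrm{Opt}(G)|\le C\eta\sqrt q$ with probability at least $1-2n^{-2}$.*

**Remark 2.** Treating the rows of $M$ as samples, this covers $q$-index models with any Lipschitz loss, regularizer and bounded constraint set. It also locates minimizers. Suppose that restricting to a fixed subset of $\mathcal X$ raises $\mathbb E\,\mathrm{Opt}(G)$ by more than twice the error bound. Then, with high probability, no minimizer for $A$ lies in that subset.

**Remark 3.** Dense matrices of independent signs are not universal in this generality. For $\mathcal X=\{e_1\}$ and $\ell(x,u)=\|u\|_1/\sqrt n$, they give $1$, while the Gaussian value is $\sqrt{2/\pi}$.

Finally, we obtain Gordon's inequalities with their sharp constants, including when $m\ll n$.

**Theorem 5 (sharp Gordon inequalities).** *Let $S=S_{m,n,\epsilon}$, and let $T$ be a fixed nonempty set of unit vectors with $w(T)\le2\sqrt m$. With probability at least $1-C/m$,*
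$$\sqrt m-w(T)-C\epsilon\sqrt m\le\|Sx\|\le\sqrt m+w(T)+C\epsilon\sqrt m\quad\text{for all }x\in T,\tag{2}$$
$$\inf_{\|y\|=1}\sup_{x\in T}\langle y,Sx\rangle\ge w(T)-\sqrt m-C\epsilon\sqrt m.\tag{3}$$

## 6 Appendix

We first prove the general principle and then deduce the results on convex recovery. We use the following known facts.

**(F1) Gaussian concentration.** A $\sigma$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\sigma^2$, and $\mathbb P[|F-\mathbb EF|>t\sigma]\le2e^{-t^2/2}$. In particular, if $F\ge0$, then $|\mathbb EF-(\mathbb EF^2)^{1/2}|\le\sigma$.

**(F2) The Gordon and Chevet inequalities [6].** Let $\mathcal U,\mathcal V$ be bounded sets, and let $G,g,g'$ and a scalar $g_0$ be independent standard Gaussians. Then
$$\mathbb E\inf_{x\in\mathcal U}\sup_{y\in\mathcal V}\big\{\langle y,Gx\rangle+g_0\|x\|\|y\|\big\}\ge\mathbb E\inf_{x\in\mathcal U}\sup_{y\in\mathcal V}\big\{\|y\|\langle g,x\rangle+\|x\|\langle g',y\rangle\big\}.$$
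If $G$ has $m$ rows, then also $\mathbb E\sup_{x\in\mathcal U}\|Gx\|\le w(\mathcal U)+\sqrt m\sup_{x\in\mathcal U}\|x\|$.

**(F3) Isometric sketching [5].** Let $\Psi$ be as in Section 3.1, let $T$ be a set of unit vectors, and let $0<\epsilon<1$ and $t>0$. Suppose that
$$n'\ge C\epsilon^{-2}(1+t)^2\lambda^4\max(1,w(T)^2).$$
Then $\sup_{x\in T}|\|\Psi x\|^2-1|\le\epsilon$ with probability at least $1-2e^{-t}$.

**(F4) Width and statistical dimension [2].** If $T$ is the set of unit vectors of a nonzero convex cone $\mathcal C$, then $w(T)^2\le\delta(\mathcal C)\le w(T)^2+1$.

### 6.1 Structured programs with SpinSum-matrices

#### 6.1.1 Proof of Lemma 1

For $X\in\mathbb R^{n\times4}$ with columns $x,x',y,y'$, put
$$u_\alpha(X)=\big(a_\alpha(x),a_\alpha(x'),b_\alpha(y),b_\alpha(y')\big).$$
All entries of $\sqrt nH$ are $\pm1$, so $u_\alpha(X)\sim\mathcal N(0,\Sigma(X))$ for every $\alpha$. Here $\Sigma(X)$ is block diagonal, and its blocks are the Gram matrices of $(x,x')$ and $(y,y')$. The map $\Sigma$ is additive over matrices supported on disjoint sets of rows.

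**Lemma 2.** *Let $f:\mathbb R^4\to\mathbb R$ be $1$-Lipschitz. With probability at least $1-n^{-4}$, every $X$ with columns in $\mathbb B$ satisfies*
$$\Big|\Big(\frac1N\sum_\alpha f(u_\alpha(X))^2\Big)^{1/2}-\Big(\mathbb E_{\zeta\sim\mathcal N(0,\Sigma(X))}f(\zeta)^2\Big)^{1/2}\Big|\le\frac{C\lambda}{\sqrt L}.$$

**Proof.** Let $\omega\in\mathbb R^{2N}$ list the diagonals of all the $D_l$ and $E_l$. Let $\rho(X)$ be the largest Euclidean norm of a row of $X$. The vector $u_\alpha(X)$ is linear in $\omega$ and in $X$. Orthogonality of $H$ gives
$$\frac1N\sum_\alpha\|u_\alpha(X)\|^2\le\frac{\rho(X)^2\|\omega\|^2}{L}.\tag{4}$$

*Discretization.* Round each entry of $X$ toward zero to a multiple of $n^{-2}$. With probability at least $1-n^{-5}$, we have $\|\omega\|\le C\sqrt N$. On this event, (4) shows that rounding changes the empirical term by at most $Cn^{-3/2}$. The population term changes by at most the Frobenius norm of the rounding error, which is at most $2n^{-3/2}$. Since $L\le n$, it suffices to treat matrices on this grid.

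*Exposing the rows.* Sort the rows of $X$ by decreasing norm. For $0\le j\le J=\log_2n$, let $X^j$ keep the rows whose ranks lie in $[2^j,2^{j+1})$ and set the others to zero. Put $\rho_j=\rho(X^j)$. The ordering implies
$$\sum_j2^j\rho_j^2\le2\|X\|_F^2\le8.\tag{5}$$
Write $X^{<j}=\sum_{i<j}X^i$ and $X^{\ge j}=X-X^{<j}$. Define
$$F_j=\Big(\frac1N\sum_\alpha\mathbb E_{\zeta\sim\mathcal N(0,\Sigma(X^{\ge j}))}f\big(u_\alpha(X^{<j})+\zeta\big)^2\Big)^{1/2}.$$
Then $F_0$ is the population term and $F_{J+1}$ is the empirical term.

Condition on the coordinates of $\omega$ attached to the rows of $X^{<j}$. By (4) and the triangle inequality in $L^2$, $F_{j+1}$ is a $(\rho_j/\sqrt L)$-Lipschitz function of the coordinates attached to the rows of $X^j$. By additivity of $\Sigma$, its conditional second moment is exactly $F_j^2$. Hence (F1) gives
$$\mathbb P\big[|F_{j+1}-F_j|>(1+t)\rho_j/\sqrt L\big]\le2e^{-t^2/2}.\tag{6}$$

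*Union bound.* The event in (6) depends on $X$ only through the triple $(X^{<j},X^j,\Sigma(X^{\ge j+1}))$. The first two matrices each have at most $2^j$ nonzero rows, with entries on the grid. The third has entries in $n^{-4}\mathbb Z\cap[-1,1]$. So there are at most $\exp(C2^j\lambda)$ triples.

Take $t=C'\sqrt{2^j\lambda}$ with $C'$ large enough. With probability at least $1-n^{-5}$, none of the events (6) occurs, for any $j$ and any triple. Then (5) and Cauchy–Schwarz give
$$|F_{J+1}-F_0|\le C\sqrt{\lambda/L}\sum_j2^{j/2}\rho_j\le C\sqrt{\lambda/L}\,\sqrt{8(J+1)}\le C\lambda/\sqrt L.\qquad\square$$

To prove Lemma 1, apply Lemma 2 to the four $1$-Lipschitz functions
$$\psi(t_1),\qquad\psi(t_3),\qquad\frac{\phi(t_1)\phi(t_3)\pm\phi(t_2)\phi(t_4)}{2K}.$$

A centered Gaussian variable $\xi$ of variance at most one satisfies
$$\mathbb E\psi(\xi)^2\le\int_0^\infty2t\,e^{-(K/2+t)^2/2}\,dt\le2e^{-K^2/8}=2n^{-2}.$$
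The first two functions therefore bound the sum in Condition 1 by $CN\lambda^2/L=Cn\lambda^2$.

Next, $|t-\phi(t)|\le\psi(t)$. So for two independent such variables, $\phi(\xi)\phi(\xi')$ is within $C/n$ of $\xi\xi'$ in $L^2$. Moreover,
$$\mathbb E\big(\langle g,x\rangle\langle g',y\rangle\pm\langle g,x'\rangle\langle g',y'\rangle\big)^2=\|yx^\top\pm y'x'^\top\|_F^2 .$$
The last two functions thus give
$$\Big|\,\|v(x,y)\pm v(x',y')\|-\|yx^\top\pm y'x'^\top\|_F\Big|\le\frac{CK\lambda}{\sqrt L}\le\frac{C\eta^2}{\lambda}.$$
The Frobenius norms are at most $2$, and the error is bounded by a constant. Squaring and subtracting the two estimates proves Condition 2. $\square$

#### 6.1.2 Proof of Theorem 3

The proof has two steps. Condition 1 lets us replace each bilinear form by a projection of $r$ onto a clipped direction. Condition 2 lets us compare those projections with the bilinear forms of $G$, using the next lemma.

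For $u\in\mathbb R^Z$, write $V(u)=Q_{\beta_1}\cdots Q_{\beta_k}(u_z+c_z)$. Each $Q_\beta$ is monotone and commutes with adding a constant. Hence $V$ is $1$-Lipschitz in the supremum norm.

**Lemma 3.** *Let $\xi,\xi'$ be centered Gaussian vectors in $\mathbb R^Z$ whose covariance matrices differ by at most $\Delta$ in every entry. Then*
$$|\mathbb EV(\xi)-\mathbb EV(\xi')|\le3\sqrt{k\Delta\log|Z|}.$$

**Proof.** Fix $\tau>0$, and define $V_\tau$ by clipping every $\beta_i$ to $[-\tau,\tau]$. For $\beta\ge\tau$ and $u\in\mathbb R^I$,
$$\max u-\tau^{-1}\log|I|\le Q_\tau u\le Q_\beta u\le\max u .$$
Negative parameters are symmetric. Therefore $|V-V_\tau|\le\tau^{-1}\log|Z|$.

Suppose that $F=Q_\beta(F_i)_{i\in I}$ with smooth $F_i$ and finite $\beta$. Let $\pi_i\propto e^{\beta F_i}$ be probability weights. Then $\nabla F=\sum_i\pi_i\nabla F_i$, and
$$\nabla^2F=\sum_i\pi_i\nabla^2F_i+\beta\Big(\sum_i\pi_i\nabla F_i\nabla F_i^\top-\nabla F\nabla F^\top\Big).$$
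By induction on the depth, $\nabla V_\tau$ is a probability vector, and the absolute values of the entries of $\nabla^2V_\tau$ sum to at most $2k\tau$.

Take $\xi,\xi'$ independent, and put $\xi_t=\sqrt t\,\xi+\sqrt{1-t}\,\xi'$. Gaussian integration by parts gives
$$\Big|\frac d{dt}\mathbb EV_\tau(\xi_t)\Big|=\tfrac12\big|\big\langle\operatorname{Cov}\xi-\operatorname{Cov}\xi',\ \mathbb E\nabla^2V_\tau(\xi_t)\big\rangle\big|\le k\tau\Delta .$$
The total error is at most $2\tau^{-1}\log|Z|+k\tau\Delta$. Optimizing over $\tau$ proves the lemma. $\square$

Now fix outer blocks satisfying Conditions 1 and 2. The vector $r$ is still standard Gaussian. Since $N\le n^2$, we have $\|r\|_\infty\le4\sqrt\lambda$ with probability at least $1-n^{-6}$.

For real $a,b$,
$$|ab-\phi(a)\phi(b)|\le4\psi(a)^2+4\psi(b)^2 .$$
To see this, put $t=\max(|a|,|b|)$. If $t\le K$, the left side vanishes. Otherwise it is at most $|ab|\le t^2\le4\psi(t)^2$. By (1) and Condition 1, it follows that
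$$\sup_{x,y\in\mathbb B}\big|\langle y,Ax\rangle-\langle r,v(x,y)\rangle\big|\le\frac{C\sqrt\lambda\,n\lambda^2}{\sqrt{nL}}=C\eta^2\sqrt n.\tag{7}$$

Fix singular value decompositions $W_z=\sum_j\sigma_{zj}y_{zj}x_{zj}^\top$, and put $v_z=\sum_j\sigma_{zj}v(x_{zj},y_{zj})$. Let $\xi_z=\langle r,v_z\rangle$. Because $\sum_j\sigma_{zj}\le1$, (7) gives
$$|\mathrm{Val}(A)-V(\xi)|\le C\eta^2\sqrt n.$$
For the same reason, Condition 2 gives
$$|\langle v_z,v_{z'}\rangle-\langle W_z,W_{z'}\rangle|\le C\eta^2/\lambda .$$
These two inner products are the covariances of $\xi$ and of $(\langle W_z,G\rangle)_z$. By Lemma 3,
$$|\mathbb E_rV(\xi)-\mathbb E\,\mathrm{Val}(G)|\le C\eta\sqrt{k\log|Z|/\lambda}.$$

Finally, $\|v_z\|\le C$, so $V(\xi)$ is a $C$-Lipschitz function of $r$. By (F1), it lies within $C\sqrt\lambda$ of its mean with probability at least $1-n^{-4}$. Since $L\le n$, we have $\sqrt\lambda\le\eta\sqrt n$. Adding the three errors proves the bound. The failure probability is at most $5n^{-4}+n^{-6}\le n^{-2}$. $\square$

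#### 6.1.3 Proof of Theorem 4

Apply Theorem 3 to the maximum of $\langle y,Mx\rangle$ over $1/4$-nets of the sphere. This shows that $\|A\|\le C_0\sqrt n$ with probability at least $1-n^{-2}$, for a universal $C_0\ge4$. Since $\mathbb E\|G\|\le2\sqrt n$, the same bound holds for $G$ with probability at least $1/2$.

In $\mathbb R^{n\times q}$, take $1/n$-nets $\mathcal N_1$ of $\mathcal X$, $\mathcal N_2$ of the ball of radius $C_0$, and $\mathcal N_3$ of the unit ball. Each has logarithmic size at most $Cnq\lambda$. Partition $\mathcal X$ into nonempty cells, each lying within $1/n$ of its point $\bar X\in\mathcal N_1$. Let $\bar\ell(\bar X,U)$ be the infimum of $\ell(X,U)$ over that cell; it is finite by assumption. Consider
$$\mathrm{Val}(M)=\min_{(\bar X,U)\in\mathcal N_1\times\mathcal N_2}\ \max_{Y\in\mathcal N_3}\Big\{\langle Y\bar X^\top,M\rangle+\sqrt n\big(\bar\ell(\bar X,U)-\langle Y,U\rangle\big)\Big\}.$$
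The nuclear norm of $Y\bar X^\top$ is at most $\|Y\|_F\|\bar X\|_F\le1$. So this is a program of depth two.

If $\|M\|\le C_0\sqrt n$, the net properties give
$$\frac{\mathrm{Val}(M)}{\sqrt n}=\inf_{X\in\mathcal X}\min_{U\in\mathcal N_2}\Big\{\ell(X,U)+\Big\|\frac{MX}{\sqrt n}-U\Big\|_F\Big\}+O(1/n).$$
By the Lipschitz property, the expression in braces is at least $\ell(X,MX/\sqrt n)$. At the net point nearest to $MX/\sqrt n$, it exceeds that value by at most $2/n$. Hence $\mathrm{Val}(M)/\sqrt n=\mathrm{Opt}(M)+O(1/n)$.

Both $\mathrm{Val}(G)$ and $\sqrt n\,\mathrm{Opt}(G)$ are $1$-Lipschitz in $G$, so each has variance at most one. They differ by at most $C$ with probability at least $1/2$. By Chebyshev's inequality, their means differ by at most a universal constant. Theorem 3 now gives
$$|\mathrm{Opt}(A)-\mathbb E\,\mathrm{Opt}(G)|\le C\eta\sqrt q+C/\sqrt n.$$
The last term is absorbed because $\eta\ge n^{-1/4}$. $\square$

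### 6.2 Convex recovery with SpinSum-matrices

#### 6.2.1 Proof of Theorem 5

The first stage must preserve Gaussian width as well as lengths. This is the purpose of the small Haar blocks.

**Lemma 4.** *Under the assumptions of Theorem 5, with probability at least $1-4/n$,*
$$\sup_{x\in T}\big|\|\Phi x\|-1\big|\le\epsilon\qquad\text{and}\qquad|w(\Phi T)-w(T)|\le C\epsilon\sqrt m .$$

**Proof.** Assume $n'<n$, since otherwise $\Phi=I$. Apply (F3) to $OT$ with $t=\lambda$. This proves the first claim with failure probability at most $2/n$.

The columns of $\Psi$ are unit vectors. The inner product of two distinct columns is an average of $n'$ independent uniform signs. Also $n'/s^2\ge C_1\lambda/4$. By Hoeffding's inequality, all these inner products have magnitude at most $1/s$, with probability at least $1-1/n$. Fix such a $\Psi$. For each coordinate block $I$ of $O$, the column submatrix $\Psi_I$ then satisfies $\|\Psi_I\|^2\le2$ and $\|\Psi_I\|_F^2=s$.

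Let $g'\in\mathbb R^{n'}$ be an independent Gaussian vector, and put $t_I=\|\Psi_I^\top g'\|$. Block $I$ of $\Phi^\top g'$ equals $t_I\theta_I$. Because the blocks of $O$ are Haar distributed, the $\theta_I$ are independent uniform unit vectors, and they are independent of $g'$.

Take further independent $\chi$-variables $\chi_I$ with $s$ degrees of freedom. Then $g=(\chi_I\theta_I)_I$ is standard Gaussian in $\mathbb R^n$. By (F1), both $t_I$ and $\chi_I$ lie within $C\sqrt\lambda$ of $\sqrt s$ in $L^\lambda$. There are at most $n$ blocks and $n^{1/\lambda}=e$, so
$$\big\|\max_I|t_I-\chi_I|\big\|_{L^\lambda}\le C\sqrt\lambda.\tag{8}$$

Put $h(u)=\sup_{x\in T}\langle u,x\rangle$, $p(u)=\sup_{x\in T}|\langle u,x\rangle|$ and $\theta=(\theta_I)_I$. We have $\mathbb E[g\mid\theta]=(\mathbb E\chi_I)\theta$ and $\mathbb E\chi_I\ge\sqrt s/2$. Jensen's inequality and (F1) give
$$\|p(\theta)\|_{L^\lambda}\le\frac2{\sqrt s}\|p(g)\|_{L^\lambda}\le\frac{C(w(T)+\sqrt\lambda)}{\sqrt s}.\tag{9}$$

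The function $(c_I)_I\mapsto\mathbb E\,p((c_I\theta_I)_I)^\lambda$ is convex and is even in each $c_I$. On the cube $|c_I|\le1$, it is therefore at most $\mathbb E\,p(\theta)^\lambda$. Apply this conditionally on all the $t_I$ and $\chi_I$. By (8), (9) and $s\ge\epsilon^{-2}\lambda$,
$$\|h(\Phi^\top g')-h(g)\|_{L^\lambda}\le\|p(\Phi^\top g'-g)\|_{L^\lambda}\le C\epsilon\big(w(T)+\sqrt\lambda\big).$$

Also $\|h(g)-w(T)\|_{L^\lambda}\le C\sqrt\lambda\le C\epsilon\sqrt m$. Since $w(\Phi T)=\mathbb E[h(\Phi^\top g')\mid O]$, Jensen's inequality yields
$$\|w(\Phi T)-w(T)\|_{L^\lambda}\le C\epsilon\sqrt m.$$
By Markov's inequality, $e$ times this bound is exceeded with probability at most $e^{-\lambda}=1/n$. $\square$

Fix $\Phi$ as in Lemma 4, and put $T'=\Phi T$. Let a subscript $m$ denote the first $m$ rows of a matrix. Apply (F2) to $T'$ and the unit sphere of $\mathbb R^m$, in both orders. The term containing $g_0$ changes expectations by at most $2$. We obtain
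$$\begin{aligned}
\mathbb E\inf_{x\in T'}\|G_mx\|&\ge(1-\epsilon)(\sqrt m-1)-w(T')-2,\\
\mathbb E\sup_{x\in T'}\|G_mx\|&\le(1+\epsilon)\sqrt m+w(T'),\\
\mathbb E\inf_{\|y\|=1}\sup_{x\in T'}\langle y,G_mx\rangle&\ge w(T')-(1+\epsilon)\sqrt m-2 .
\end{aligned}$$

Suppose $M$ is a SpinSum-matrix. Use Theorem 4 in dimension $n'$, with $q=1$:

- For the first two lines, take $\mathcal X=T'/2$ and $\ell(x,u)=\pm\|(u_1,\dots,u_m)\|$.
- For the third, use $M^\top$. Let $\mathcal X$ be the unit sphere of the first $m$ coordinates, and let $\ell(y,u)=\sup_{x\in T'/2}\langle u,x\rangle$.

With probability at least $1-6/n'^2$, each of the three quantities for $M_m$ differs from its Gaussian expectation by at most
$$C\epsilon\sqrt{m/n'}\cdot\sqrt{n'}=C\epsilon\sqrt m.$$
If $M$ is dense, (F1) gives the same bound with probability at least $1-1/n$, because $\sqrt\lambda\le\epsilon\sqrt m$. Substituting the estimate for $w(T')$ from Lemma 4 proves (2) and (3). $\square$

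#### 6.2.2 Proof of Theorem 1

Let $C_2\ge1$ be the constant of Theorem 5. Put $\gamma=10C_2\epsilon$, and take $\epsilon_0=1/(10C_2)$ so that $\gamma\le1$. The error in (2) and (3) is then $\gamma\sqrt m/10$. The cone $\{0\}$ is trivial, so let $T$ be the nonempty set of unit vectors of $\mathcal C$.

Suppose that $\delta(\mathcal C)\le(1-\gamma)m$. By (F4), $w(T)\le(1-\gamma/2)\sqrt m$. The lower bound in (2) is positive, so $\mathcal C\cap\ker S=\{0\}$.

Suppose that $\delta(\mathcal C)\ge(1+\gamma)m$. Since $\gamma m\ge4$, (F4) gives $w(T)\ge(1+\gamma/4)\sqrt m$. The width of $T$ is the supremum of the widths of its finite subsets. Adding a unit vector to a nonempty set of unit vectors increases the width by at most $2/\sqrt{2\pi}<1$. Hence some finite $T_0\subseteq T$ satisfies
$$(1+\gamma/5)\sqrt m\le w(T_0)\le(1+\gamma/5)\sqrt m+1\le2\sqrt m .$$
By (3), the origin lies in the interior of the convex hull of $ST_0$. Therefore $S\mathcal C=\mathbb R^m$.

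On this event, assume that $\mathcal C\cap\ker S=\{0\}$. For each $x\in\mathcal C$ there is $x'\in\mathcal C$ with $Sx'=-Sx$, and this forces $x'=-x$. So $\mathcal C$ is a subspace on which $S$ is injective. Then $\delta(\mathcal C)=\dim\mathcal C\le m$, a contradiction. $\square$

#### 6.2.3 Proof of Theorem 2

We choose one vector from almost every kernel, all within a circular cone of statistical dimension about $m$. There are only exponentially many of them, so the cone they generate is smaller by a constant factor.

For each possible kernel, fix an orthogonal projection $\Pi$ of rank $m$ whose range contains the row space of $S$. For a uniform unit vector $e$, the variable $\|\Pi e\|^2$ has mean $m/n$ and variance at most $2m/n^2$. Put $\nu=(1+\kappa)m/n\le3/4$. By Chebyshev's inequality and averaging, there is a fixed unit vector $e$ with
$$\mathbb P_S\big[\|\Pi e\|^2>\nu\big]\le\frac2{\kappa^2m}.$$

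Call $\Pi$ *good* if $\|\Pi e\|^2\le\nu$, and put $t^2=\nu/(1-\nu)$. For good $\Pi$,
$$\frac{e-\Pi e}{1-\|\Pi e\|^2}=e+tz_\Pi,\qquad\text{where }z_\Pi\perp e\text{ and }\|z_\Pi\|\le1 .$$
This is a nonzero vector in the corresponding kernel. Let $\mathcal C$ be the convex cone generated by $e$ and these vectors. It meets $\ker S$ nontrivially whenever $\Pi$ is good. It remains to bound $\delta(\mathcal C)$.

Put $h(u)=\max(0,\max_{\Pi\text{ good}}\langle u,z_\Pi\rangle)$. For a uniform unit vector $\theta$, a vector $z\in\mathbb B$ and $\sigma\in(0,1)$, the standard spherical cap bound is
$$\mathbb P[\langle\theta,z\rangle>\sigma]\le(1-\sigma^2)^{(n-1)/2}.$$
With $1-\sigma^2=24\kappa=e^{-4B-4}$, a union bound gives
$$\mathbb P[h(\theta)>\sigma]\le e^{Bn-(2B+2)(n-1)}\le e^{-n}\le\kappa .$$
Since $h(\theta)\le1$, it follows that $\mathbb Eh(g)^2=n\,\mathbb Eh(\theta)^2\le\rho n$, where $\rho=1-12\kappa$.

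Let $g_\perp$ be the component of $g$ orthogonal to $e$. For $a\ge0$, the vector $a(g_\perp-t\,h(g)e)$ has nonpositive inner product with every generator of $\mathcal C$. It therefore lies in the polar cone. By Moreau's decomposition, $\delta(\mathcal C)$ is the expected squared distance from $g$ to that cone. Because $h(g)$ is independent of $\langle g,e\rangle$,
$$\delta(\mathcal C)\le(1-a)^2n+a^2t^2\rho n+1 .$$
Choosing $a=1/(1+t^2\rho)$ gives
$$\delta(\mathcal C)\le\frac{n\nu\rho}{1-\nu(1-\rho)}+1\le n\nu\big(1-(1-\nu)(1-\rho)\big)+1\le(1+\kappa)(1-3\kappa)m+1.$$
Since $\kappa m\ge1$, the right side is at most $(1-\kappa)m$. $\square$
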